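\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for GNEPs with quasi-linear constraints]
{Finding all generalized Nash equilibria under quasi-linear constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider polynomial generalized Nash equilibrium problems with quasi-linear
constraints. Choi, Nie, Tang and Zhong showed that their algorithm, based on
partial Lagrange multiplier expressions, finds all equilibria or detects that
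there are none, provided that the KKT set is finite and an auxiliary positive
definite matrix is generic. We give a short, self-contained proof of this theorem.
For every choice of the matrix, the algorithm stops after visiting one point
at each level of the associated quadratic function. So it can miss an equilibrium
only if the matrix lies on one of finitely many hyperplanes.
The decomposition of the KKT set follows from one nearest point argument.
Neither measure theory nor the theory of convex bodies is needed.
\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), both the objective and the
feasible set of a player may depend on the choices of the others.
Let player $i\in\{1,\ldots,N\}$ choose $x_i\in\re^{n_i}$.
Write $x=(x_1,\ldots,x_N)\in\re^n$, and let $x_{-i}$ be $x$ with the block $x_i$ removed.
The GNEP has \emph{quasi-linear constraints} if player $i$ solves
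\begin{equation}\label{eq:GNEP}
\mathrm{F}_i(x_{-i}):\
\left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\st & g_i(x)\coloneqq A_ix_i-b_i(x_{-i})\ge 0.
\end{array}\right.
\end{equation}
Here $f_i$ and the entries of $b_i$ are real polynomials, and $A_i$ is a constant
matrix with rows $a_{i,1}^T,\ldots,a_{i,m_i}^T$. No convexity is assumed.
Let $X$ be the set where all $g_i\ge0$.
A point $u\in X$ is a \emph{generalized Nash equilibrium} (GNE) if $u_i$ solves
$\mathrm{F}_i(u_{-i})$ globally for all $i$.
A point $x\in X$ is a \emph{Karush-Kuhn-Tucker (KKT) point} if there are
vectors $\lambda_i\in\re^{m_i}$ with
\begin{equation}\label{eq:KKT}
\boxed{\ \nabla_{x_i}f_i(x)=A_i^T\lambda_i,\quad \lambda_i\ge0,\quad
\lambda_i^Tg_i(x)=0\qquad(i=1,\ldots,N).\ }
\end{equation}
We write $\mc{S}$ for the set of GNEs and $\mc{K}$ for the set of KKT points.

A survey of GNEPs is given in \cite{FK}. Semidefinite relaxation methods for
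polynomial games are developed in \cite{NTconvex,NTnash}, and the finiteness of
$\mc{K}$ for generic data is shown in \cite{NRT}.
Nie, Ye and Zhong \cite{NYZ} introduced \emph{partial Lagrange multiplier
expressions} (pLMEs) in bilevel optimization.
Choi, Nie, Tang and Zhong \cite{CNTZ} used them to cover $\mc{K}$ by finitely many
explicit sets $\mc{K}_J$. Their algorithm searches each $\mc{K}_J$ in increasing order
of a quadratic function $\theta$, which is given by a positive definite matrix $\Theta$.
Searches of this type were used earlier for tensor eigenvalues \cite{CDN,NZ}
and Nash equilibria \cite{NTnash}, and recently for local GNEs \cite{JTZZ}.

\subsection*{Contributions}
The main theorem of \cite{CNTZ}, Theorem~4.6 there, says that the algorithm
returns exactly $\mc{S}$ when $\mc{K}$ is finite and $\Theme$ is generic.
Its proof rests on \cite[Proposition~4.3]{CNTZ}, which treats genericity
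separately at each iterate. That argument exhausts the normalized positive definite
matrices by compact sets, confines the iterates to a ball, and lifts the unvisited
points to vectors of monomials. It then passes to a convex hull and applies the theorem
that the singular normal vectors of a convex body have measure zero
\cite[Theorem~2.2.11]{Schneider}. Uniqueness of the first minimizer is quoted from
\cite[Theorem~5.4]{NTconvex}. The closest earlier argument,
\cite[Proposition~3.5]{NTnash}, also relies on generic uniqueness of minimizers.

We prove the same theorem, for the same algorithm, by first determining what the
algorithm does for an \emph{arbitrary} $\Theta$. The main points are:
\begin{itemize}
\item On a finite set $\mc{K}_J$, the algorithm always stops, and it visits exactly
one point for each value of $\theta$ (Proposition~\ref{prop:levels}).
This needs no genericity and no uniqueness of minimizers.

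\item Genericity is then used once, to exclude the linear equations
$\theta(u)=\theta(v)$ for distinct $u,v\in\mc{K}$ (Theorem~\ref{thm:main}).
An explicit finite union of hyperplanes replaces an unspecified set of measure zero.

\item The inclusion $\mc{S}\subseteq\bigcup_J\mc{K}_J$ is obtained in \cite{CNTZ} from
the KKT necessary conditions and Carath\'eodory's theorem.
We derive it from a single nearest point argument (Lemma~\ref{lem:cone}).
Thus the proof of the main theorem cites no outside result.
\end{itemize}
Separating finitely many points by a generic function is a classical device in
polynomial system solving; see \cite{Rouillier}. Our observation is that,
together with Proposition~\ref{prop:levels}, it replaces all the convex geometry above.

Section~\ref{sec:pre} fixes notation and proves the nearest point lemma.
Section~\ref{sec:plme} decomposes the KKT set.
Section~\ref{sec:solve} states the algorithm, proves the main theorem, and then
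treats isolated points of infinite KKT sets.
Section~\ref{sec:con} contains closing remarks.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We put $[m]\coloneqq\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean norm.
Empty sums are zero, and the empty family of vectors is linearly independent.
Let $\mathbb{S}^{n+1}$ be the space of real symmetric matrices of order $n+1$.
Each $\Theta\in\mathbb{S}^{n+1}$ defines the function
\[
\theta(x)\coloneqq[x]_1^T\,\Theta\,[x]_1,\qquad
[x]_1\coloneqq\begin{bmatrix}1\\x\end{bmatrix},
\]
and every polynomial of degree at most two has this form.
As in \cite{CNTZ}, a statement holds for \emph{generic} $\Theta$ if its exceptions
lie in the zero set of a nonzero polynomial on $\mathbb{S}^{n+1}$.

\subsection{Linear inequalities and nearest points}
The next statement is classical. It combines Farkas' lemma with Carath\'eodory's
theorem; compare \cite[Theorem~7.1]{Schrijver}.
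The proof is a variant of the least squares proofs of Farkas' lemma
\cite{Dax,Kager,Svanberg}. Minimizing only over linearly independent families
gives both parts at once.

\begin{lemma}\label{lem:cone}
Let $c$ and $a_j$ $(j\in E)$ be finitely many vectors in $\re^\ell$. Suppose
$c^Td\ge0$ whenever $a_j^Td\ge0$ for all $j\in E$. Then $c=\sum_{j\in I}\mu_ja_j$,
where $I\subseteq E$, all $\mu_j>0$, and $(a_j)_{j\in I}$ is linearly independent.
\end{lemma}
\begin{proof}
Let $C$ be the union of the convex cones generated by linearly independent
subfamilies of $(a_j)_{j\in E}$. Each of these finitely many cones is the image of a closed
orthant under an injective linear map. So $C$ is closed, and it contains $0$.
Let $p\in C$ be nearest to $c$, and put $d\coloneqq p-c$. Write
$p=\sum_{j\in I}\mu_ja_j$ with $(a_j)_{j\in I}$ independent and all $\mu_j>0$.

If $p+tv\in C$ for all small $t>0$, then $\|d+tv\|^2\ge\|d\|^2$ for these $t$, so $v^Td\ge0$.
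This applies to every $v$ in $W\coloneqq\operatorname{span}\{a_j:j\in I\}$,
because all $\mu_j>0$. Hence $d\perp W$.
It also applies to every $v=a_k\notin W$, because $(a_j)_{j\in I\cup\{k\}}$ is then independent.
Thus $a_k^Td\ge0$ for all $k\in E$, and the hypothesis gives
\[
0\le c^Td=(p-d)^Td=-\|d\|^2 .
\]
Therefore $c=p$.
\end{proof}

\section{Partial Lagrange multiplier expressions}\label{sec:plme}

We recall the sets on which the algorithm works \cite{CNTZ,NYZ}.
Let $\mc{P}_i$ consist of all $J_i\subseteq[m_i]$ for which $(a_{i,j})_{j\in J_i}$
is a basis of the row space of $A_i$. Put
$\mc{P}\coloneqq\mc{P}_1\times\cdots\times\mc{P}_N$.
Let $A_{i,J_i}$ and $g_{i,J_i}$ consist of the rows of $A_i$ and $g_i$ with labels in $J_i$.
The pLME for $J_i\in\mc{P}_i$ is the polynomial vector
\begin{equation}\label{eq:pLME}
\lambda_{i,J_i}(x)\coloneqq(A_{i,J_i}A_{i,J_i}^T)^{-1}A_{i,J_i}\nabla_{x_i}f_i(x).
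\end{equation}
It is the empty vector if $A_i=0$. Each $J=(J_1,\ldots,J_N)\in\mc{P}$ gives the set
\begin{equation}\label{eq:KJ}
\mc{K}_J\coloneqq\left\{x\in X\ \left|\
\begin{array}{c}
\nabla_{x_i}f_i(x)=A_{i,J_i}^T\lambda_{i,J_i}(x),\quad \lambda_{i,J_i}(x)\ge0,\\[2pt]
\lambda_{i,J_i}(x)^Tg_{i,J_i}(x)=0\quad(i\in[N])
\end{array}\right.\right\}.
\end{equation}
The equality below is \cite[Theorem~3.4]{CNTZ}; see also \cite[Theorem~2.4]{NYZ}.

\begin{theorem}\label{thm:cover}
For the GNEP \eqref{eq:GNEP}, we have
$\mc{S}\subseteq\mc{K}=\bigcup_{J\in\mc{P}}\mc{K}_J$.
\end{theorem}
\begin{proof}
Padding $\lambda_{i,J_i}(x)$ with zeros shows that $\mc{K}_J\subseteq\mc{K}$.
It remains to place each $x\in\mc{S}\cup\mc{K}$ in some $\mc{K}_J$.
Fix $i$, and put $c\coloneqq\nabla_{x_i}f_i(x)$ and $E\coloneqq\{j:g_{i,j}(x)=0\}$.

Let $a_{i,j}^Td\ge0$ for all $j\in E$. If $x\in\mc{S}$, then $c^Td\ge0$, because
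$x_i+td$ is feasible for $\mathrm{F}_i(x_{-i})$ for small $t>0$.
If $x\in\mc{K}$, then \eqref{eq:KKT} gives
$c^Td=\sum_{j\in E}\lambda_{i,j}a_{i,j}^Td\ge0$.
So Lemma~\ref{lem:cone} applies. Extend its set $I\subseteq E$ to some $J_i\in\mc{P}_i$,
and put $\mu_j\coloneqq0$ for $j\in J_i\setminus I$. Then
\[
c=A_{i,J_i}^T\mu,\qquad\mu\ge0,\qquad\mu^Tg_{i,J_i}(x)=0.
\]
Substituting the first equation in \eqref{eq:pLME} gives $\lambda_{i,J_i}(x)=\mu$.
Doing this for every $i$ yields $x\in\mc{K}_J$.
\end{proof}

\section{Solving GNEPs with quasi-linear constraints}\label{sec:solve}

We now state the algorithm of \cite{CNTZ} and prove that it is correct.
As in \cite[Section~4]{CNTZ}, all optimization subproblems are understood to be solved
exactly and globally. If a subproblem has several minimizers, any of them may be returned.

\subsection{Searching one set $\mc{K}_J$}
The following is \cite[Algorithm~4.2]{CNTZ}, with $\Theta$ regarded as an input.

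\begin{alg}\label{alg:J}
The inputs are $J\in\mc{P}$, $\Theta\in\mathbb{S}^{n+1}$ and $\delta>0$.
Start with $\mc{S}_J\coloneqq\emptyset$ and $j\coloneqq1$.
\begin{itemize}
\item[Step~1] If $\mc{K}_J=\emptyset$, return $\mc{S}_J$.
Otherwise, let $u^{(1)}$ minimize $\theta$ on $\mc{K}_J$.

\item[Step~2] Put $u\coloneqq u^{(j)}$, and compute for every $i\in[N]$
\[
\epsilon_i\coloneqq\inf\{f_i(x_i,u_{-i})-f_i(u):\ g_i(x_i,u_{-i})\ge0\}.
\]
If all $\epsilon_i\ge0$, that is, if $u\in\mc{S}$, add $u$ to $\mc{S}_J$.

\item[Step~3] Compute
$\theta_{\max}\coloneqq\max\{\theta(x):\ x\in\mc{K}_J,\ \theta(x)\le\theta(u^{(j)})+\delta\}$.

\item[Step~4] If $\theta_{\max}=\theta(u^{(j)})$, continue.
Otherwise, halve $\delta$ and go back to Step~3.

\item[Step~5] Consider the problem
\begin{equation}\label{eq:next}
\left\{\begin{array}{cl}
\min&\theta(x)\\
\st&x\in\mc{K}_J,\quad\theta(x)\ge\theta(u^{(j)})+\delta.
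\end{array}\right.
\end{equation}
If it is infeasible, return $\mc{S}_J$. Otherwise, let $u^{(j+1)}$ be a minimizer,
increase $j$ by one, and go back to Step~2.
\end{itemize}
\end{alg}

We follow the values $\theta(u^{(j)})$ rather than the points $u^{(j)}$,
as is done for eigenvalues in \cite{CDN,NZ}.

\begin{prop}\label{prop:levels}
Let $\mc{K}_J$ be finite, and let $\Theta\in\mathbb{S}^{n+1}$ and $\delta>0$ be arbitrary.
Let $\nu_1<\cdots<\nu_s$ be the values of $\theta$ on $\mc{K}_J$.
Then Algorithm~\ref{alg:J} stops after producing exactly $s$ points, and
$\theta(u^{(j)})=\nu_j$ for all $j\in[s]$.
\end{prop}
\begin{proof}
If $s=0$, the algorithm stops at Step~1. Otherwise $\theta(u^{(1)})=\nu_1$.
Put $\nu_{s+1}\coloneqq+\infty$, and suppose $\theta(u^{(j)})=\nu_j$.
The test in Step~4 succeeds exactly when $\nu_j+\delta<\nu_{j+1}$, which happens
after finitely many halvings. The feasible set of \eqref{eq:next} is then
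$\{x\in\mc{K}_J:\theta(x)>\nu_j\}$. If $j=s$, this set is empty and the algorithm stops.
If $j<s$, then $\theta(u^{(j+1)})=\nu_{j+1}$.
\end{proof}

\subsection{Finding all GNEs}
The complete method is \cite[Algorithm~4.5]{CNTZ}.

\begin{alg}\label{alg:all}
Run Algorithm~\ref{alg:J} for every $J\in\mc{P}$, and return $\bigcup_{J\in\mc{P}}\mc{S}_J$.
\end{alg}

The last assertion of the following theorem is \cite[Theorem~4.6]{CNTZ}.

\begin{theorem}\label{thm:main}
Suppose the GNEP \eqref{eq:GNEP} has a finite KKT set $\mc{K}$. Then
\[
\mc{H}\coloneqq\bigcup_{u,v\in\mc{K},\ u\ne v}
\{\Theta\in\mathbb{S}^{n+1}:\ \theta(u)=\theta(v)\}
\]
is a union of at most $\binom{|\mc{K}|}{2}$ hyperplanes.
If the matrix $\Theta$ used for each $J$ lies outside $\mc{H}$, then
Algorithm~\ref{alg:all} stops and returns $\mc{S}$.
In particular, for generic positive definite $\Theta$, it finds all GNEs, and
an empty output certifies that no GNE exists.
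\end{theorem}
\begin{proof}
For $u\ne v$, the difference $\theta(u)-\theta(v)$ is a linear function of $\Theta$.
It is not identically zero, since $\theta$ can be taken to be a coordinate in which
$u$ and $v$ differ. So $\mc{H}$ is a union of hyperplanes as claimed. It is the zero set
of the product of these linear functions, so a generic $\Theta$ avoids it.

Let $\Theta\notin\mc{H}$. Then $\theta$ is injective on the finite set
$\mc{K}_J\subseteq\mc{K}$. By Proposition~\ref{prop:levels}, Algorithm~\ref{alg:J}
visits every point of $\mc{K}_J$ and stops. Step~2 gives $\mc{S}_J=\mc{S}\cap\mc{K}_J$.
By Theorem~\ref{thm:cover}, the union of these finitely many sets is $\mc{S}$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}
(i) The same proof, with $\mc{K}_J$ in place of $\mc{K}$, shows that
$\mc{S}_J=\mc{S}\cap\mc{K}_J$ for generic $\Theta$ whenever this one set
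$\mc{K}_J$ is finite. This is \cite[Theorem~4.4]{CNTZ}.

(ii) One free parameter is enough, as for the separating linear forms in \cite{Rouillier}.
The function $\theta(x)=1+\|x-(t,t^2,\ldots,t^n)\|^2$ comes from a positive definite matrix.
For $u\ne v$, the difference $\theta(u)-\theta(v)$ is a nonzero polynomial in $t$ of
degree at most $n$. So all but at most $n\binom{|\mc{K}|}{2}$ real values of $t$
give a matrix outside $\mc{H}$.
\end{remark}

Some condition on $\Theta$ is necessary, as the next example shows.

\begin{example}
Consider the two players
\[
\begin{array}{clccl}
\min\limits_{x_1\in\re}&-x_1^2&\vline&\min\limits_{x_2\in\re}&x_2\\
\st&x_1+1\ge0,\ \ 1-x_1\ge0,&\vline&\st&x_2-x_1^2\ge0.
\end{array}
\]
The GNEs are $(-1,1)$ and $(1,1)$. The two sets $\mc{K}_J$ are
$\{(0,0),(-1,1)\}$ and $\{(0,0),(1,1)\}$.
For $\theta=1+x_1^2+x_2^2$, the values on each set are $1$ and $3$, and both GNEs are found.
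The function $\theta=1+x_1^2+(x_2-1)^2$ also comes from a positive definite matrix,
but it equals $2$ at all three KKT points. Step~1 may then select $(0,0)$ in both sets.
In that case the algorithm stops with an empty output, although GNEs exist.
\end{example}

\subsection{Isolated points of infinite KKT sets}
The auxiliary result \cite[Proposition~4.3(iii)]{CNTZ} allows $\mc{K}_J$ to be infinite,
as long as the iterates are isolated points. It too can be proved without convex bodies,
by the familiar device of adding $t\|x-u\|^2$ to break a tie in favor of $u$.
We use three standard facts \cite[Chapter~2]{BCR}:
\begin{itemize}
\item A semialgebraic set has finitely many isolated points.
\item A set defined by a first order formula in polynomial inequalities over $\re$
is semialgebraic.
\item A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
\end{itemize}

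\begin{prop}\label{prop:isolated}
Fix $J\in\mc{P}$, and let $\Theta$ be generic and positive definite.
Suppose the iterates $u^{(1)},\ldots,u^{(j)}$ of Algorithm~\ref{alg:J} are isolated
points of $\mc{K}_J$. Then the test in Step~4 succeeds at $u^{(j)}$ after finitely many
halvings, and the feasible set of \eqref{eq:next} is then
$\mc{K}_J\setminus\{u^{(1)},\ldots,u^{(j)}\}$.
\end{prop}
\begin{proof}
Let $F$ be a set of isolated points of $\mc{K}_J$. Then $\mc{K}_J\setminus F$ is closed.
For positive definite $\Theta$, the function $\theta$ is coercive, so it attains a minimum
$m_F(\Theta)$ on this set. We put $m_F(\Theta)\coloneqq+\infty$ if the set is empty.
For $u\in F$, consider the semialgebraic set
\[
B_{F,u}\coloneqq\{\Theta\succ0:\ m_F(\Theta)=\theta(u)\}.
\]
Adding $t\|x-u\|^2$ to $\theta$, with $t>0$, keeps $\Theta$ positive definite.
It leaves $\theta(u)$ unchanged and strictly increases $\theta$ everywhere else.
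So it moves every $\Theta\in B_{F,u}$ out of $B_{F,u}$, and $B_{F,u}$ has empty interior.
There are finitely many pairs $(F,u)$, so a generic $\Theta$ lies in no $B_{F,u}$.

Fix such a $\Theta$, let $F\coloneqq\{u^{(1)},\ldots,u^{(j)}\}$, and use induction on $j$.
By Step~1 or the induction hypothesis, $u^{(j)}$ minimizes $\theta$ on
$\mc{K}_J\setminus\{u^{(1)},\ldots,u^{(j-1)}\}$. Thus $m_F(\Theta)\ge\theta(u^{(j)})$,
and the inequality is strict by the choice of $\Theta$.
Also $\theta\le\theta(u^{(j)})$ on $F$, by Step~5.
So the test in Step~4 succeeds exactly when $\theta(u^{(j)})+\delta<m_F(\Theta)$,
and then the feasible set of \eqref{eq:next} is $\mc{K}_J\setminus F$.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

The main theorem of \cite{CNTZ} reduces to three elementary facts.
Every GNE lies in some $\mc{K}_J$. The search visits each level of $\theta$ on a finite
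$\mc{K}_J$ once. Outside finitely many hyperplanes, each level is a single point.
Positive definiteness of $\Theta$ plays no role when $\mc{K}$ is finite.

The last two facts use nothing about $\mc{K}_J$ except its finiteness.
They therefore apply to the same search over any finite set of candidates,
for instance the points satisfying second order conditions in \cite{JTZZ},
when there are finitely many of them.
How the subproblems are solved is a separate matter, which is not part of
\cite[Theorem~4.6]{CNTZ}. For their solution by Moment-SOS relaxations,
see \cite[Section~5]{CNTZ} and \cite{Nie}.

\end{document}
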